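# Accuracy of dual upper bounds for optimal stopping under dynamic monetary utility functionals

Claude

*Autonomous unpublished manuscript*

**Keywords:** monetary utility functionals, optimal stopping, duality, error propagation, mixability

**AMS 2000 Subject Classification:** 60G40 49L20 91B16

**Abstract**

Under a regular, recursive and translation invariant dynamic monetary utility functional, additive duality turns any approximation of the Snell envelope into an upper bound. We ask how the error of this bound grows with the number $T$ of exercise dates, when rewards are bounded, the approximation is uniformly accurate up to $\varepsilon$, and the functional is evaluated exactly. The answer depends on convexity, which duality itself does not need. For convex functionals the error is at most $\varepsilon\sqrt T$ in any filtration, and under an exponential form of convexity it is $O(\log T)$. In time homogeneous models with finitely many outcomes per step we determine the exact worst case constants on the scales $T$, $\sqrt T$ and $\log T$. There the worst case error is linear for every nonconvex functional. For positively homogeneous piecewise linear generators a correction of the approximation restores the order $\varepsilon\sqrt T$, whereas for the concave entropic functional no rule looking one step ahead avoids linear growth.

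## 1 Introduction

Dynamic monetary utility functionals, DMU functionals for short, replace the conditional expectation in stopping problems with risk aversion or model uncertainty. Examples are the upper and lower hedging prices of American options in incomplete markets. Krätschmer and Schoenmakers [20] extended the additive dual of Rogers [22] and Haugh and Kogan [13] to such functionals. Their formula contains the terminal value of a nonlinear martingale, and it needs neither convexity nor concavity. They proposed to insert the Doob martingale of a proxy for the Snell envelope, and left the analysis of the resulting bound open.

A proxy is never exact, and its error enters the martingale anew at each date. So it is natural to ask: *for which DMU functionals do these errors cancel, and for which do they add up?*

We show that they cancel for every convex functional. A proxy of uniform accuracy $\varepsilon$ then gives an error of at most $\varepsilon\sqrt T$, and stronger convexity reduces the growth to $\log T$. In homogeneous models with finitely many outcomes per step we prove the converse. The worst case error divided by $T$ converges to a measure of nonconvexity. In the convex case we also identify its limits after division by $\sqrt T$ and by $\log T$. Thus the seller's and the buyer's price of an option, which obey the same duality theorem, behave very differently. For the buyer's price with finitely many extreme priors we construct a corrected proxy which removes this difference in order of growth.

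For ordinary expectations, Chen and Glasserman [6] compared the additive and multiplicative duals as the horizon grows. Estimates of order $\varepsilon\sqrt T$ for the additive dual are found in [6], [7], and mean square estimates in [3]. For nonlinear functionals, dual algorithms were developed in [19], [4] and [21]. We have not found there, or elsewhere, a characterization of the growth in $T$. The last of these papers uses an alternative pathwise dual for subadditive functionals. In our homogeneous models its worst case error turns out to be linear in $T$ for every sublinear functional that is not linear. Hence the terminal martingale term of [20] improves the order of the error.

Our method is to read the dual error as the regret of a forecaster who competes with experts that switch once (cf. [15]). That regret is a superhedging price is known in game theoretic probability, see [11]. The roles of convexity, flatness and mixability in prediction are known from [23], [14], [18] and [1], and we borrow these notions. The known lower bounds for freely chosen experts do not apply directly, since our $T+1$ experts are nested and give only two nearby recommendations at each date. Our upper estimates use pathwise inequalities in the spirit of [2]. They extend maximal inequalities of Dubins and Schwarz [8] and Harremoës [12].

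The paper is organized as follows. Section 2 fixes the setting. Section 3 contains the estimates for general filtrations, and Section 4 the exact asymptotics. Nonconvex functionals are treated further in Section 5. Section 6 compares the other upper bounds. The longer proofs are collected in Appendix A.

## 2 Dual upper bounds from a proxy

Let $(\Omega,(\mathcal F_t)_{t\in\{0,\dots,T\}},\mathcal F,\mathrm P)$ be a filtered probability space with trivial $\mathcal F_0$ and $\mathcal F=\mathcal F_T$. All random variables are bounded, and $\Delta X_t:=X_t-X_{t-1}$. By a **DMU functional** we mean a family of monotone maps $\Phi_t:L^\infty(\mathcal F)\to L^\infty(\mathcal F_t)$ with the following properties.

(A1) $\Phi_t(1_AX)=1_A\Phi_t(X)$ for $A\in\mathcal F_t$ (**regularity**).

(A2) $\Phi_t(X+X')=\Phi_t(X)+X'$ for $\mathcal F_t$-measurable $X'$ (**translation invariance**).

(A3) $\Phi_t=\Phi_t\circ\Phi_{t+1}$ for $t<T$ (**recursiveness**).

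Each $\Phi_t$ is then $1$-Lipschitz in the supremum norm. An adapted process $M$ is a **$\Phi$-martingale** if $\Phi_{t-1}(\Delta M_t)=0$ for all $t\ge1$. We always take $M_0=0$. The **Doob martingale** $M^Y$ of an adapted process $Y$ is given by
$$\Delta M^Y_t:=Y_t-\Phi_{t-1}(Y_t).$$

For an adapted reward $Z$ let $Y^*_t:=\operatorname{ess\,sup}_{t\le\tau\le T}\Phi_t(Z_\tau)$ be its Snell envelope, and put $M^*:=M^{Y^*}$. By Theorems 3.3 and 5.5 of [20], we have $Y_T^*=Z_T$ and $Y^*_t=Z_t\vee\Phi_t(Y^*_{t+1})$, and the **gap**
$$G(M):=\Phi_0\Big(\max_{0\le j\le T}(Z_j-M_j+M_T)\Big)-Y^*_0$$
is nonnegative for every $\Phi$-martingale $M$ and vanishes for $M=M^*$. We study $G(M^Y)$ for a **proxy** $Y$ of $Y^*$.

For a given $M$ define
$$\xi_t:=\Delta M_t-\Delta M^*_t,\qquad D_0:=0,\qquad D_t:=(D_{t-1}+\xi_t)^+.$$

**Lemma 2.1** *For every $\Phi$-martingale $M$,*
$$G(M)\le\Phi_0\Big(\max_{0\le j\le T}(M^*_j+M_T-M_j)\Big)=\Phi_0(M^*_T+D_T), \tag{1}$$
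*with equality if $Z$ is a $\Phi$-martingale. If $M=M^Y$ and $|Y_t-Y^*_t|\le\varepsilon_t$ for a constant $\varepsilon_t$, then there are $\mathcal F_{t-1}$-measurable $a_t,b_t$ with*
$$a_t\le0\le b_t,\qquad b_t-a_t=2\varepsilon_t,\qquad a_t\le\xi_t\le b_t. \tag{2}$$

**Proof:**
The Bellman principle gives $Z_j\le Y^*_j\le Y^*_0+M^*_j$, with equalities if $Z$ is a $\Phi$-martingale. Moreover $D_T=\max_j\sum_{t>j}\xi_t$. This proves (1). Next, $\xi_t=Y_t-Y^*_t-s_t$, where $s_t:=\Phi_{t-1}(Y_t)-\Phi_{t-1}(Y^*_t)$ lies in $[-\varepsilon_t,\varepsilon_t]$. Take $a_t:=-\varepsilon_t-s_t$ and $b_t:=\varepsilon_t-s_t$. ■

The $j$-th term in (1) is the gain of an expert who follows $M^*$ up to time $j$ and $M$ afterwards.

## 3 Error estimates under convexity

In this section the filtration is arbitrary. For $\gamma\in\mathbb R$ and $\lambda\in[0,1]$ put
$$\phi_\gamma(x):=\frac{e^{\gamma x}-1}{\gamma},\qquad h_\gamma(x):=\frac{e^{\gamma x}-1-\gamma x}{\gamma^2},\qquad m^\gamma_\lambda(x,x'):=\phi_\gamma^{-1}\big((1-\lambda)\phi_\gamma(x)+\lambda\phi_\gamma(x')\big),$$
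where $\phi_0(x):=x$ and $h_0(x):=x^2/2$. The mean $m_\lambda^\gamma$ commutes with translations and is nondecreasing in $\gamma$. We write $h_\gamma^{-1}$ for the inverse of $h_\gamma$ on $[0,\infty)$.

**Definition 3.1** *$\Phi$ is called **$\gamma$-convex** if*
$$\Phi_{t-1}\big(m^\gamma_\lambda(X,X')\big)\le0$$
*whenever $X,X'$ are $\mathcal F_t$-measurable with $\Phi_{t-1}(X)=\Phi_{t-1}(X')=0$, and $\lambda$ is $\mathcal F_{t-1}$-measurable with values in $[0,1]$.*

For $\gamma>0$ this is Vovk's mixability [23], imposed on the one step functionals.

**Examples 3.2**

1. A convex $\Phi$ is $0$-convex, as is seen from (A1) by approximating $\lambda$ with simple functions. The converse follows from (A2) and (A3). This covers the upper hedging price and the convex functionals in Examples 2.5 and 2.6 of [20].

2. For $\gamma\ne0$ and a stable set $\mathcal Q$ of equivalent measures, $\Phi_t(X):=\operatorname{ess\,sup}_{\mathrm Q\in\mathcal Q}\gamma^{-1}\ln E_{\mathrm Q}[e^{\gamma X}|\mathcal F_t]$ is $\gamma$-convex. Indeed, the condition $\Phi_t(X)\le0$ is a family of linear inequalities for $e^{\gamma X}$.

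For $c\ge0$ let $V_c(x):=h_\gamma^{-1}(h_\gamma(x^+)+c)$. The following inequality is proved in Appendix A.

**Lemma 3.3** *Let $c,d\ge0$, $a\le0\le b$ and $b-a\le2\varepsilon$. There is $\lambda\in[0,1]$, a Borel function of $(a,b,d)$, such that*
$$V_c(d+\xi)\le V_{c+\varepsilon^2/2}(d)+m^\gamma_\lambda(0,\xi)\quad\text{for all }\xi\in[a,b].$$

**Proposition 3.4** *Let $M$ be a $\Phi$-martingale satisfying (2) for $t=1,\dots,T$. Suppose that for some constants $\gamma,\kappa$,*
$$\Phi_{t-1}\big(m^\gamma_\lambda(\Delta M^*_t,\Delta M_t)\big)\le\kappa$$
*for all $t$ and all $\mathcal F_{t-1}$-measurable $\lambda$ with values in $[0,1]$. Then*
$$G(M)\le\kappa T+h_\gamma^{-1}\Big(\frac12\sum_{t=1}^T\varepsilon_t^2\Big).$$

**Proof:**
Let $c_t:=\frac12\sum_{s>t}\varepsilon_s^2$ and $N_t:=M^*_t+V_{c_t}(D_t)$. Lemma 3.3 provides a predictable process $\lambda$ with
$$N_t\le N_{t-1}+\Delta M^*_t+m^\gamma_{\lambda_t}(0,\xi_t)=N_{t-1}+m^\gamma_{\lambda_t}(\Delta M^*_t,\Delta M_t).$$
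Hence $\Phi_{t-1}(N_t)\le N_{t-1}+\kappa$, and recursiveness gives $\Phi_0(N_T)\le N_0+\kappa T$. Since $N_T=M^*_T+D_T$ and $N_0=h_\gamma^{-1}(c_0)$, the claim follows from (1). ■

**Theorem 3.5** *Let $\Phi$ be $\gamma$-convex, let $|Y_t-Y^*_t|\le\varepsilon_t$ for $t=1,\dots,T$, and put $v:=(\sum_t\varepsilon_t^2)^{1/2}$. Then $h_\gamma(G(M^Y))\le v^2/2$. In particular,*
$$G(M^Y)\le\begin{cases}\gamma^{-1}\ln\big(1+\gamma v+\gamma^2v^2/2\big),&\gamma>0,\\ v,&\gamma=0,\\ v+|\gamma|v^2/2,&\gamma<0.\end{cases}$$

**Proof:**
The first assertion is Proposition 3.4 with $\kappa=0$, and it contains the case $\gamma=0$. Otherwise put $x:=|\gamma|G(M^Y)$ and $s:=|\gamma|v$.

For $\gamma>0$ we have $x^2/2\le e^x-1-x\le s^2/2$. So $x\le s$, and $e^x\le1+s+s^2/2$.

For $\gamma<0$ we have $e^{-x}-1+x\le s^2/2$. The left side increases in $x$, and at $x=s+s^2/2$ it is at least $s^2/2$, because $e^{-s-s^2/2}\ge1-s$. ■

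There is also a mean square version, which applies to any martingale. For convex $\Phi$ let $\widehat\Phi(X):=\lim_{s\to\infty}\Phi_0(sX)/s$. If $\Phi$ is sublinear, then $\widehat\Phi=\Phi_0$.

**Theorem 3.6** *If $\Phi$ is convex, then every $\Phi$-martingale $M$ satisfies*
$$G(M)^2\le\widehat\Phi\Big(\sum_{t=1}^T(\Delta M_t-\Delta M_t^*)^2\Big).$$

**Proof:**
The map $\widehat\Phi$ is positively homogeneous. Letting $s\to\infty$ in
$$\Phi_0(X'+X)\le\tfrac{s-1}{s}\Phi_0\big(\tfrac{s}{s-1}X'\big)+\tfrac1s\Phi_0(sX)$$
gives $\Phi_0(X'+X)\le\Phi_0(X')+\widehat\Phi(X)$.

For $w>0$ define $\ell$ by $\ell(0)=0$ and $\ell'(x)=(x^+/w)\wedge1$, and put $\lambda_t:=\ell'(D_{t-1})$. Then $x\le\ell(x)+w/2$ and $\ell(D_t)\le\ell(D_{t-1})+\lambda_t\xi_t+\xi_t^2/(2w)$. Therefore
$$M^*_T+D_T\le\sum_t\big((1-\lambda_t)\Delta M^*_t+\lambda_t\Delta M_t\big)+\frac w2+\frac1{2w}\sum_t\xi_t^2.$$
The first sum has nonpositive value under $\Phi_0$, by $0$-convexity and recursiveness. Thus $G(M)\le w/2+\widehat\Phi(\sum_t\xi_t^2)/(2w)$, and it remains to optimize over $w$. ■

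## 4 Exact growth of the gap

In this section we show that the above conditions cannot be weakened. Let $S$ be a finite set, and let $\Psi:\mathbb R^S\to\mathbb R$ be monotone with $\Psi(0)=0$ and $\Psi(x+c)=\Psi(x)+c$ for constants $c$. The **homogeneous model** with generator $\Psi$ is the space $\Omega=S^T$ with the coordinate filtration and the uniform measure. The functional $\Phi_{t-1}$ acts on $\mathcal F_t$-measurable variables by applying $\Psi$ to the coordinate $\omega_t$.

We fix $\varepsilon>0$ and define the **worst case gap**
$$\Gamma_T:=\sup\big\{G(M^Y): Z,Y\text{ adapted},\ |Y_t-Y^*_t|\le\varepsilon\text{ for all }t\big\}.$$
Write $\operatorname{osc}x:=\max x-\min x$, and let
$$\mathcal P:=\{(x,x'):\Psi(x)=\Psi(x')=0,\ \operatorname{osc}(x'-x)\le2\varepsilon\}.$$
By (2), the pair $(\Delta M^*_t,\Delta M^Y_t)$ belongs to $\mathcal P$ at every node.

Conversely, let $(x,x')\in\mathcal P$, and let $c$ be the midpoint of the range of $x'-x$. Set
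$$Z_t:=\sum_{s\le t}x(\omega_s),\qquad Y_0:=0,\qquad Y_t:=Z_t+(x'-x)(\omega_t)-c\quad(t\ge1).$$
Then $Y^*=Z$, $|Y-Y^*|\le\varepsilon$ and $\Delta M^Y_t=x'(\omega_t)$. Hence
$$\Gamma_T\ge\Phi_0\Big(\max_{0\le j\le T}\Big(\sum_{t\le j}x(\omega_t)+\sum_{t>j}x'(\omega_t)\Big)\Big). \tag{3}$$

Three constants describe $\Gamma_T$. The first is the **convexity defect**
$$\kappa:=\sup\big\{\Psi((1-\lambda)x+\lambda x'):(x,x')\in\mathcal P,\ \lambda\in[0,1]\big\}.$$

The other two are defined for convex $\Psi$. In that case $\Psi(x)=\max_q(\langle q,x\rangle-\alpha(q))$, where $q$ runs over the probability vectors on $S$ and $\alpha(q):=\sup_x(\langle q,x\rangle-\Psi(x))$, see [10]. For $\Psi(x)=0$ put $\beta(q,x):=\alpha(q)-\langle q,x\rangle\ge0$. Define
$$\sigma(\delta)^2:=\sup\big\{\operatorname{Var}_q(x'-x):(x,x')\in\mathcal P,\ \beta(q,x)\vee\beta(q,x')\le\delta\big\},\qquad\sigma:=\lim_{\delta\downarrow0}\sigma(\delta).$$
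So $\sigma$ measures the flat, or asymptotically flat, pieces of the graph of $\Psi$. Finally let
$$\gamma^*:=\sup\{\gamma\ge0:\Psi\text{ is }\gamma\text{-convex}\}\in[0,\infty].$$

**Theorem 4.1** *In the homogeneous model the following statements hold.*

*(i) For every generator and every $T$,*
$$\kappa T\le\Gamma_T\le\kappa T+\varepsilon\sqrt T.$$
*Moreover, $\kappa=0$ if and only if $\Psi$ is convex.*

*(ii) If $\Psi$ is convex, then*
$$\lim_{T\to\infty}\frac{\Gamma_T}{\sqrt T}=\sqrt{\frac2\pi}\;\sigma.$$

*(iii) If $\Psi$ is convex, then, with $1/0:=\infty$ and $1/\infty:=0$,*
$$\lim_{T\to\infty}\frac{\Gamma_T}{\ln T}=\frac1{\gamma^*}.$$

**Proof:**
The upper bound in (i) is Proposition 3.4 with $\gamma=0$. For the lower bound, the maximum in (3) dominates every convex combination of its terms for $j=0$ and $j=T$. Thus
$$\Gamma_T\ge\Phi_0\Big(\sum_t\big((1-\lambda)x+\lambda x'\big)(\omega_t)\Big)=T\,\Psi((1-\lambda)x+\lambda x').$$
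By translation invariance, $\kappa=0$ means that $\Psi$ is convex on each segment whose endpoints differ by a vector of oscillation at most $2\varepsilon$. Since convexity is a local property, this is equivalent to convexity of $\Psi$.

Statements (ii) and (iii) are proved in Appendix A. ■

In particular, no generator has a worst case gap of order strictly between $\sqrt T$ and $T$. Note also that the limit in (iii) does not depend on $\varepsilon$.

**Examples 4.2** Let $|S|\ge2$.

1. Let $\Psi(x)=\max_{q\in\mathcal Q}\langle q,x\rangle$ for a compact set $\mathcal Q$ of strictly positive probability vectors. Take $x=0$, a small nonconstant $x'$ with $\Psi(x')=0$, and a maximizer $q$ for $x'$. This shows $\sigma>0$, so the gap for the upper Snell envelope has exact order $\varepsilon\sqrt T$.

2. If $\mathcal Q$ has more than one element, the conjugate generator $\min_{q\in\mathcal Q}\langle q,x\rangle$ is not convex. By homogeneity $\kappa$ is a positive multiple of $\varepsilon$. So the gap for the lower Snell envelope has exact order $\varepsilon T$.

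3. Let $\Psi(x)=\gamma^{-1}\ln\langle p,e^{\gamma x}\rangle$ with strictly positive $p$. For $\gamma>0$, strict monotonicity of $m^\gamma_\lambda$ in $\gamma$ gives $\gamma^*=\gamma$, and so $\Gamma_T\sim\gamma^{-1}\ln T$. For $\gamma<0$ the gap is linear in $T$, with slope at most $|\gamma|\varepsilon^2/2$ by Theorem 3.5.

## 5 Correcting the proxy for nonconvex functionals

We stay in the homogeneous model and ask whether linear growth can be avoided by making better use of the same proxy. Proposition 3.4 needs convexity only on the segment between $\Delta M^*_t$ and $\Delta M_t$. This suggests moving the proxy onto the nearby kinks of $\Psi$.

**Theorem 5.1** *Suppose that $\mathbb R^S$ is covered by finitely many polyhedral cones, on each of which $\Psi$ is linear. Then there are a constant $K$, depending only on the cones, and maps $\pi_\varepsilon:\mathbb R^S\to\mathbb R^S$ with the following property. Let $|Y-Y^*|\le\varepsilon$, and obtain $\widehat Y$ by applying $\pi_\varepsilon$, at each node, to the vector of values of $Y$ at its successors. Then*
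$$G(M^{\widehat Y})\le K\varepsilon\sqrt T.$$

**Proof:**
Describe each cone by inequalities $\langle a,x\rangle\le0$ with $\|a\|_1=1$. For $y\in\mathbb R^S$ let $C(y)$ be the intersection of all those cones whose supremum distance from $y$ is at most $\varepsilon$. This polyhedron contains $0$, and $y$ violates each of its defining inequalities by at most $\varepsilon$.

By Hoffman's bound [16], the distance to a nonempty polyhedron is at most a constant times the largest violation. Only finitely many systems of inequalities occur, so there is a common constant $K_0$. Hence we may choose $\pi_\varepsilon(y)\in C(y)$ with $\|\pi_\varepsilon(y)-y\|_\infty\le K_0\varepsilon$.

Let $y$ and $y^*$ be the values of $Y$ and $Y^*$ at the successors of a node. Any of the given cones containing $y^*$ is within distance $\varepsilon$ of $y$, so it also contains $\pi_\varepsilon(y)$. Thus $\Psi$ is affine on the segment from $y^*$ to $\pi_\varepsilon(y)$. Proposition 3.4 applies with $\gamma=\kappa=0$ and $\varepsilon_t=(1+K_0)\varepsilon$. ■

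The correction uses $\varepsilon$, but it yields a valid upper bound even if $\varepsilon$ is misjudged.

**Examples 5.2**

1. The theorem covers $\Psi(x)=\min_{q\in\mathcal Q}\langle q,x\rangle$ for a polytope $\mathcal Q$, and hence lower hedging prices in finite homogeneous markets.

2. Quantiles and other Choquet integrals are linear on each cone of vectors with a prescribed ordering of the coordinates. Here the correction is explicit. Sort the coordinates of $y$, split the list at all gaps larger than $2\varepsilon$, and replace each group by the midpoint of its range. This moves $y$ by at most $(|S|-1)\varepsilon$, and every ordering of $y^*$ is an ordering of the result. So one may take $K=|S|$.

Such a correction does not exist for all generators. Call a construction of a $\Phi$-martingale a **one step rule** if the increment chosen at a node depends only on the following data: the node, and the values of $Z$ and $Y$ at the root and at the successors of this node and of its ancestors. Both $M^Y$ and $M^{\widehat Y}$ are of this kind.

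**Proposition 5.3** *Let $\Psi(x)=-\ln\langle p,e^{-x}\rangle$ with strictly positive $p$ and $|S|\ge2$. There is $c=c(p,\varepsilon)>0$ such that, for every one step rule and every even $T$, some $Z,Y$ with $|Y-Y^*|\le\varepsilon$ lead to $G(M)\ge cT$.*

**Proof:**
If $\Psi(x)=0$, then $u_x:=e^{-x/2}$ is a unit vector of $L^2(p)$. For two such vectors,
$$\Psi\Big(\frac{x+x'}2\Big)=-\ln\langle p,u_xu_{x'}\rangle\ge\frac12\|u_x-u_{x'}\|^2. \tag{4}$$
Fix distinct $x^1,x^2$ with $\Psi(x^i)=0$ and $\|x^i\|_\infty\le\varepsilon$, and put $r:=\|u_{x^1}-u_{x^2}\|$.

We build a $\Phi$-martingale $L$ forward in time. Its increment is $x^1$ or $x^2$ after a node of even date, and $0$ after a node of odd date. Put $Z_t=Y_t=L_t$ for even $t$. For odd $t$ put $Y_t=L_{t-1}$ and $Z_t=L_{t-1}-\varepsilon$. Since $Z\le L$ and $Z_T=L_T$, we have $Y^*=L$ and $|Y-Y^*|\le\varepsilon$.

The increment $x'$ which the rule selects at a node of even date does not depend on our choice at that node. So we may choose $x^i$ with $\|u_{x^i}-u_{x'}\|\ge r/2$. By (4), the increments of $(L+M)/2$ then have value at least $r^2/8$ after even dates, and at least $0$ after odd dates. Using $j=0$ and $j=T$ in the definition of the gap, we get
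$$G(M)\ge\Phi_0\big((L_T+M_T)/2\big)\ge r^2T/16.\qquad■$$

## 6 Multiplicative, consumption based and pathwise upper bounds

Let us first turn to the multiplicative dual of [17] and [20, Section 6]. Here we replace (A2) by conditional positive homogeneity and $\Phi_t(1)=1$. The processes $Z$ and $Y$ are positive and bounded away from zero. Define
$$N_t:=\prod_{s=1}^t\frac{Y_s}{\Phi_{s-1}(Y_s)},\qquad U:=\frac1{Y^*_0}\,\Phi_0\Big(\max_{0\le j\le T}\frac{Z_jN_T}{N_j}\Big),$$
so that $U$ is the ratio of the upper bound to the true value.

**Theorem 6.1** *Consider proxies with $|\ln(Y_t/Y^*_t)|\le\varepsilon$ for all $t$.*

*(i) If $\Phi$ is convex on positive variables, then $U\le1+\varepsilon\sqrt T+\varepsilon^2T/2$.*

*(ii) In a homogeneous model with a positively homogeneous generator, the worst case value of $U$ is $O(T)$ if and only if the generator is convex on $(0,\infty)^S$. Otherwise it exceeds $T^{1+c}$ for some $c>0$ and all large $T$.*

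**Proof:**
The maps $\widetilde\Phi_t(X):=\ln\Phi_t(e^X)$ satisfy (A1)–(A3). The $\widetilde\Phi$-Snell envelope of $\ln Z$ is $\ln Y^*$, and the Doob martingale of $\ln Y$ is $\ln N$. So the additive gap for $\widetilde\Phi$ equals $\ln U$. By homogeneity, $\widetilde\Phi$ is $1$-convex exactly when the one step functionals of $\Phi$ are convex on positive variables. Now (i) follows from Theorem 3.5.

For (ii), suppose that $\widetilde\Phi$ is not $1$-convex. If it is not convex, Theorem 4.1(i) gives exponential growth of the worst case ratio. If it is convex, then $\gamma^*<1$, because $\gamma$-convexity is preserved under limits in $\gamma$. Theorem 4.1(iii) then applies. ■

**Remark 6.2** Return to (A1)–(A3). The consumption based bound of [20, Section 7] is
$$\Phi_0\Big(Z_T+\sum_{j<T}\big(Z_j-\Phi_j(Y_{j+1})\big)^+\Big),\qquad Y\le Y^*.$$
For $Z\equiv0$ and $Y\equiv-\varepsilon$ its error is $\varepsilon T$, whatever the functional.

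**Remark 6.3** For subadditive $\Phi$, Corollary 3.2 of [21] provides the pathwise bound $\Phi_0(\max_j(Z_j-M_j))$. It is never below the bound studied here, because $\Phi_0(M_T)=0$.

Consider a homogeneous model with a sublinear generator which is not linear. Choose $x$ with $\|x\|_\infty\le\varepsilon$ and $\Psi(x)+\Psi(-x)>0$. For $Z\equiv0$ and $Y_t=x(\omega_t)$, the error of the pathwise bound is at least
$$\Phi_0(-M^Y_T)=T\big(\Psi(x)+\Psi(-x)\big).$$
For the same proxy, Theorem 3.5 gives $G(M^Y)\le\varepsilon\sqrt T$.

## Concluding remark

Convexity plays no part in the validity of the additive dual representation, but it decides whether the errors of a proxy cancel. The upper estimates of Section 3 hold in any filtration, while their sharpness has been shown in homogeneous models with finitely many outcomes. For convex generators with $\sigma=\gamma^*=0$, Theorem 4.1 places the gap strictly between the orders $\ln T$ and $\sqrt T$ without giving its exact order. The additional error from evaluating $\Phi$ by simulation has not been considered.

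## A Appendix

**Proof of Lemma 3.3:**
We drop the index $\gamma$ and write $V=V_c$. For $x>0$ we have $V(x)\ge x$ and $V'(x)=\phi(x)/\phi(V(x))\in(0,1]$. So $V$ is nondecreasing and $1$-Lipschitz.

The function $\chi:=\phi/\phi'$ is increasing, and $\chi'/\chi=1/\phi$ on $(0,\infty)$. For $x>0$ the derivative of $\phi(V(x))$ with respect to $\phi(x)$ is $\chi(x)/\chi(V(x))$. Its logarithmic derivative in $x$ is
$$\frac1{\phi(x)}-\frac{V'(x)}{\phi(V(x))}\ge0.$$
As $V$ is constant on $(-\infty,0]$, the function $\phi\circ V\circ\phi^{-1}$ is convex. The function $h\circ\phi^{-1}$ is convex too, since its derivative is $\chi\circ\phi^{-1}$.

For $a=b$ take $\lambda=0$. For $a<b$, the difference $m_\lambda(0,b)-m_\lambda(0,a)$ increases strictly and continuously from $0$ to $b-a$ as $\lambda$ runs through $[0,1]$. Hence there are unique $\lambda$ and $v$, Borel in $(a,b,d)$, such that
$$V(d+\xi)\le v+m_\lambda(0,\xi) \tag{5}$$
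holds with equality at $\xi=a$ and $\xi=b$. Apply $\phi$ to both sides. The right side becomes $\phi(v)+e^{\gamma v}\lambda\phi(\xi)$, which is affine in $\phi(\xi)$. The left side becomes a convex function of $\phi(\xi)$. Therefore (5) holds on all of $[a,b]$.

It remains to bound $v$. Let $\xi$ be a random variable with values in $\{a,b\}$ and $E\phi(\xi)=0$. Then $\phi(v)=E\phi(V(d+\xi))$, so $v\ge0$. Jensen's inequality and the identity $h(d+\xi)=h(d)+\phi(d)\phi(\xi)+h(\xi)$ give
$$h(v)\le Eh(V(d+\xi))\le c+Eh(d+\xi)=c+h(d)+Eh(\xi).$$
For $\gamma=0$ we have $Eh(\xi)=\frac12\operatorname{Var}\xi\le\varepsilon^2/2$. For $\gamma\neq0$ we have $Eh(\xi)=-E\xi/\gamma$. This is again at most $\varepsilon^2/2$, because Hoeffding's lemma gives $0=\ln Ee^{\gamma\xi}\le\gamma E\xi+\gamma^2\varepsilon^2/2$. Thus $v\le V_{c+\varepsilon^2/2}(d)$. ■

**Proof of Theorem 4.1(ii):**
Backward induction yields
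$$\Phi_0(X)=\max E_{\mathrm Q}\Big[X-\sum_t\alpha(q_t)\Big]. \tag{6}$$
Here the maximum is over all predictable sequences $(q_t)$ in $\operatorname{dom}\alpha$, and $\mathrm Q$ is the measure with these transition probabilities. Given $(q_t)$, put
$$\eta_t:=\xi_t-E_{\mathrm Q}[\xi_t|\mathcal F_{t-1}],\qquad\beta_t:=\beta(q_t,\Delta M_t),\qquad\beta^*_t:=\beta(q_t,\Delta M^*_t).$$
The processes $\beta,\beta^*$ are predictable and nonnegative. Centering the increments of $M$ and $M^*$ under $\mathrm Q$ shows that the right side of (1) equals
$$\max_{(q_t)}E_{\mathrm Q}\max_{0\le j\le T}\Lambda_j,\qquad\Lambda_j:=\sum_{t>j}(\eta_t-\beta_t)-\sum_{t\le j}\beta^*_t. \tag{7}$$

*Lower bound.* For each $T$ choose $q$ and $(x,x')\in\mathcal P$ with $\beta(q,x)\vee\beta(q,x')\le1/T$, in such a way that $\operatorname{Var}_q(x'-x)\to\sigma^2$. By (3) and (7) with $q_t\equiv q$,
$$\Gamma_T\ge E_{\mathrm Q}\max_j\sum_{t>j}\eta_t-1.$$
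The $\eta_t$ are independent, identically distributed, centered and bounded by $2\varepsilon$. Donsker's theorem for triangular arrays and Fatou's lemma give $\liminf\Gamma_T/\sqrt T\ge\sigma\sqrt{2/\pi}$.

*Upper bound.* Fix $\delta>0$, and consider any $Z$, any admissible $Y$, and any $(q_t)$. Split the dates predictably into the random sets
$$A:=\{t:\beta_t\vee\beta^*_t\le\delta\},\qquad B:=\{t:\beta_t>\delta\},\qquad C:=\{t:\beta_t\le\delta<\beta^*_t\}.$$
Then
$$\Lambda_j\le\sum_{t>j,\,t\in A}\eta_t+\sum_{t>j,\,t\in B}(\eta_t-\delta)+\sum_{t\le j,\,t\in C}(-\eta_t-\delta)+\sum_{t\in C}\eta_t. \tag{8}$$
The last sum does not depend on $j$ and has mean zero.

For $\theta:=2\delta/\varepsilon^2$, Hoeffding's lemma gives $E_{\mathrm Q}[e^{\theta(\pm\eta_t-\delta)}|\mathcal F_{t-1}]\le1$. So if $W_j$ denotes the second or the third sum in (8), then
$$E_{\mathrm Q}\max_jW_j\le\theta^{-1}\ln\sum_jE_{\mathrm Q}e^{\theta W_j}\le\theta^{-1}\ln(T+1).$$

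The maximum over $j$ of the first sum is $R_T$, where $R_0:=0$, $R_t:=(R_{t-1}+\zeta_t)^+$ and $\zeta_t:=1_{\{t\in A\}}\eta_t$. The $\zeta_t$ are martingale differences, bounded by $2\varepsilon$, with conditional variances at most $\sigma(\delta)^2$.

Fix $s>\sigma(\delta)$, and let $u_n(x):=E|x+s\sqrt n\,\mathcal N|$ for $n\ge1$, with $\mathcal N$ standard normal. This function is even and convex, so $u_n(x^+)\le u_n(x)$. Also $\sup|u_n'''|=O(1/n)$. Two Taylor expansions give
$$E_{\mathrm Q}[u_n(R_t)|\mathcal F_{t-1}]\le u_n(R_{t-1})+\tfrac{s^2}2u_n''(R_{t-1})+O(1/n)\le u_{n+1}(R_{t-1})+O(1/n),$$
with constants depending only on $s$ and $\varepsilon$. Iterating, we obtain
$$E_{\mathrm Q}R_T\le E_{\mathrm Q}u_1(R_T)\le u_{T+1}(0)+O(\ln T)=s\sqrt{2(T+1)/\pi}+O(\ln T).$$
Hence $\limsup\Gamma_T/\sqrt T\le s\sqrt{2/\pi}$. Let $s\downarrow\sigma(\delta)$ and then $\delta\downarrow0$. ■

**Proof of Theorem 4.1(iii):**
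Applying Theorem 3.5 for each $0<\gamma<\gamma^*$ gives $\limsup\Gamma_T/\ln T\le1/\gamma^*$. For the converse, fix a finite $\gamma>\gamma^*$. We must show that $\liminf\Gamma_T/\ln T\ge1/\gamma$. By (ii) we may assume $\sigma=0$.

The generator does not depend on outcomes which are charged by no $q\in\operatorname{dom}\alpha$, so we delete them. Then $\operatorname{dom}\alpha$ meets the set $\Pi$ of strictly positive probability vectors. Let $H$ denote Shannon entropy. We show sequentially:

(a) $\alpha$ is finite and continuously differentiable on $\Pi$.

(b) $f:=\alpha+H/\gamma$ is not concave on $\Pi$.

(c) There are distinct $q,q'\in\Pi$ and $(x,x')\in\mathcal P$ with $\beta(q,x)=\beta(q',x')=0$, such that $f$ lies on or below its chord on the segment $[q,q']$.

*proof of (a):*
Suppose that $\Pi\not\subset\operatorname{dom}\alpha$. Then $\operatorname{dom}\alpha$ has a boundary point $\bar q\in\Pi$, relative to the affine hull of $\Pi$. A supporting hyperplane provides $z$ with $\operatorname{osc}z=2\varepsilon$ and $\langle q,z\rangle\le\langle\bar q,z\rangle$ for all $q\in\operatorname{dom}\alpha$. Consequently $\Psi(x+z)\le\Psi(x)+\langle\bar q,z\rangle$ for all $x$.

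Given $\delta>0$, choose $q\in\operatorname{dom}\alpha$ close to $\bar q$, with $\langle\bar q-q,z\rangle\le\delta/2$. Choose $x$ with $\Psi(x)=0$ and $\beta(q,x)\le\delta/2$. Then $x':=x+z-\Psi(x+z)$ satisfies $\beta(q,x')\le\delta$. This forces $\sigma^2\ge\operatorname{Var}_{\bar q}z>0$, a contradiction.

The subgradients of $\alpha$ at $q\in\Pi$ form a convex set. Up to constants they are the vectors $x$ with $\Psi(x)=0=\beta(q,x)$. If two of them differed by a nonconstant vector, we would again get $\sigma>0$. So $\alpha$ is differentiable on $\Pi$, and by convexity it is continuously differentiable. We denote by $x_q$ its gradient, normalized by $\Psi(x_q)=0$.

*proof of (b):*
If $f$ were concave, we could write $f(q)=\inf_{c\in\mathcal C}\langle q,c\rangle$ on $\Pi$ for some $\mathcal C\subset\mathbb R^S$. By convexity of $\alpha$, the supremum representing $\Psi$ may be restricted to $\Pi$. Thus
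$$\Psi(x)=\sup_{c\in\mathcal C}\,\sup_{q\in\Pi}\big(\langle q,x-c\rangle+H(q)/\gamma\big)=\sup_{c\in\mathcal C}\frac1\gamma\ln\sum_{i\in S}e^{\gamma(x_i-c_i)}.$$
This generator is $\gamma$-convex, contradicting $\gamma>\gamma^*$. (For smooth losses, the relation between mixability and entropy used here is due to [9].)

*proof of (c):*
By (b), $f$ fails to be concave on some compact segment in $\Pi$, and hence on arbitrarily short subsegments of it. Since $q\mapsto x_q$ is uniformly continuous there, we may choose such a subsegment on which any two gradients form a pair in $\mathcal P$. On it, take a maximal open interval where $f$ is strictly below the chord. Let $q,q'$ be the endpoints of this interval, and put $x:=x_q$, $x':=x_{q'}$. This proves (c).

Now let $k:=\lceil\ln^2T\rceil$ and $n:=\lfloor T/k\rfloor$, and let $J$ be uniform on $\{0,k,\dots,(n-1)k\}$. Given $J$, draw the coordinates $\omega_t$ independently, with law $q$ for $t\le J$ and law $q'$ for $t>J$. The marginal law of $\omega$ has transition probabilities
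$$q_t=(1-\lambda_t)q+\lambda_tq',\qquad\lambda_t:=\operatorname{Prob}(J<t\mid\omega_1,\dots,\omega_{t-1}).$$
Insert them into (6), and bound the maximum in (3) from below by its term $j=J$. Since $\langle q,x\rangle=\alpha(q)$ and $\langle q',x'\rangle=\alpha(q')$, property (c) gives
$$\begin{aligned}\Gamma_T&\ge\sum_tE\big[(1-\lambda_t)\alpha(q)+\lambda_t\alpha(q')-\alpha(q_t)\big]\\&\ge\frac1\gamma\sum_tE\big[H(q_t)-(1-\lambda_t)H(q)-\lambda_tH(q')\big].\end{aligned}$$
By the chain rule for entropy, the last sum is the mutual information $I(J;\omega)$.

As $q\ne q'$, the empirical frequencies in the $n$ blocks of length $k$ identify $J$ with error probability at most $2ne^{-ck}\to0$, for some $c>0$. Fano's inequality (see e.g. [5]) then yields $I(J;\omega)\ge(1-o(1))\ln n=(1-o(1))\ln T$, which completes the proof. ■
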